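# The optimal covariance for the randomized singular value decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized randomized SVD uses prior knowledge of a matrix by drawing its test vectors from a Gaussian distribution with a nonstandard covariance. We determine how many samples a given piece of prior knowledge saves, and which covariance delivers the saving. Suppose that the projector onto the $k$ dominant right singular vectors lies in an arbitrary compact set. Let $d$ be the maximum of $\operatorname{Tr}(T(T+\varepsilon I)^{-1})$ over the convex hull of this set, attained at $T_\star$. Then $\lceil d\rceil+k+1$ samples with covariance $(T_\star+\varepsilon I)^2$ give a rank $k$ approximation whose mean squared error is within a factor $1+\varepsilon$ of the best. No distribution of test vectors, Gaussian or not, achieves this with fewer than $d-2\sqrt{kd}$ samples. Both bounds are sharp up to $\mathcal O(k)$. For Hilbert–Schmidt operators whose dominant singular functions have smoothness $s$, the optimal excess error from $\ell$ samples decays like $\ell^{-2s-1}$. We find its exact constant and the eigenvalue decay that a covariance kernel needs to attain it.

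## 1 Introduction

The randomized SVD approximates a matrix $A$ by projecting it onto the span of a few products of $A$ with random vectors (Halko et al., 2011). Boullé & Townsend (2022) proposed drawing these vectors from $\mathcal N(0,K)$, with $K$ chosen to reflect what is already known about $A$. They bounded the error for a given $K$ and showed numerically that an informed choice can beat $K=I$. For Hilbert–Schmidt (HS) operators, their bound favours kernels whose eigenvalues decay as slowly as summability permits.

Later analyses also treat the covariance as given (Diouane et al., 2022; Persson et al., 2024; Lynch-Davies & Webb, 2026). Epperly & Webber (2026) proved that $K=I$ is minimax optimal when nothing is known about the singular vectors. A separate line of work trains test matrices on example inputs (Indyk et al., 2019). Here we start from a description of the prior knowledge and ask two design questions.

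**Question 1.** If the dominant right singular subspace of $A$ is known to lie in a given set, which covariance should be used, and could any other distribution do better?

**Question 2.** If the dominant singular functions of an HS operator are known to be smooth, how fast should the eigenvalues of the covariance kernel decay?

**Contributions.**

1. For every compact prior set, we determine the minimal number of samples within a factor of $8$, and within $1+o(1)$ when that number is large compared with $k$. An explicit Gaussian covariance attains it (Theorem 2).
2. We prove an error bound for an arbitrary covariance. With oversampling $p$, its excess term decays like $\lambda_{p/2}(K)/p$, whereas the bounds recalled in Section 2 give at best $1/p$ (Theorem 3).
3. For smoothness priors, we find the optimal error with its exact constant, and the exact rate of every power-law kernel. We also show that no eigenvalue sequence is optimal for two different degrees of smoothness (Theorems 4 and 5).

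The proofs are in the appendices.

## 2 Background: The randomized SVD with and without a prior

Let $A$ be a real matrix with $n>k$ columns and singular values satisfying $\sigma_k>\sigma_{k+1}>0$. Write $A_k$ for its best rank $k$ approximation and $V_1$ for the $n\times k$ matrix of its dominant right singular vectors. A *sketch of size $\ell\ge k$* is a random $n\times\ell$ matrix $\Omega$ whose distribution does not depend on $A$. It is *Gaussian with covariance $K$* if its columns are independent samples of $\mathcal N(0,K)$. Let $Q$ be an orthonormal basis for the range of $A\Omega$.

**Theorem 1** (Halko et al., 2011, proof of Thm. 10.5; Epperly & Webber, 2026, Thm. 3.3). *Let $k+2\le\ell\le n$. A standard Gaussian sketch satisfies*
$$\frac{\mathbb E\|A-QQ^*A\|_F^2}{\|A-A_k\|_F^2}\le 1+\frac{k}{\ell-k-1}.$$
*For any sketch of full column rank, the supremum of the left side over invertible $n\times n$ matrices is at least $(n-\ell)/(n-k)$ times the right side.*

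For a general covariance and $\ell=k+p$, Persson et al. (2024, Eq. (2.9)) sharpened the estimate of Boullé & Townsend by bounding the same ratio by $1+\tilde\delta_k+\tilde\beta_k k/(p-1)$. The factors $\tilde\delta_k$ and $\tilde\beta_k$ depend on $A$ and $K$, but not on $p$. In such a bound, a prior can improve the constants but not the rate.

To compare approximations of equal rank, we include the usual final truncation and measure the relative excess error:
$$\widehat A=Q\,(Q^*A)_k,\qquad \mathcal E(A,\Omega)=\frac{\|A-\widehat A\|_F^2}{\|A-A_k\|_F^2}-1\ \ge 0.$$
The matrix $\widehat A$ is the best approximation of rank at most $k$ with columns in the range of $A\Omega$ (see, e.g., Boutsidis et al., 2014). Our upper bounds also hold for $QQ^*A$, whose error is no larger. Our lower bounds concern $\widehat A$.

## 3 The optimal covariance for matrices and operators

A *prior* is a nonempty compact set $\mathcal P$ of orthogonal projectors of rank $k$. It restricts $V_1V_1^*$ and nothing else. Define
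$$\mathcal R(\mathcal P,\Omega)=\sup_{A:\;V_1V_1^*\in\mathcal P}\mathbb E\,\mathcal E(A,\Omega),$$
where $A$ may have any number of rows. For $\varepsilon>0$, let $\ell_\star(\mathcal P,\varepsilon)$ be the smallest size of a sketch with $\mathcal R(\mathcal P,\Omega)\le\varepsilon$. The sketch may depend on $\mathcal P$ and $\varepsilon$, and its columns may be dependent, non-Gaussian or deterministic.

The effective dimension of a positive semi-definite matrix $T$ is
$$d_\varepsilon(T)=\operatorname{Tr}\big(T(T+\varepsilon I)^{-1}\big).$$
It is a concave function of $T$.

**Theorem 2.** *Let $\mathcal P$ be a prior and $\varepsilon>0$. Let $T_\star$ maximize $d_\varepsilon$ over the closed convex hull of $\mathcal P$, and set $d=d_\varepsilon(T_\star)$.*

*(a) The Gaussian sketch of size $\ell\ge d+k+1$ with covariance*
$$K=(T_\star+\varepsilon I)^2$$
*satisfies $\mathcal R(\mathcal P,\Omega)\le\varepsilon$.*

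*(b) Every sketch with $\mathcal R(\mathcal P,\Omega)\le\varepsilon$ has size $\ell\ge d-2\sqrt{kd}$.*

*Consequently,*
$$d-2\sqrt{kd}\ \le\ \ell_\star(\mathcal P,\varepsilon)\ \le\ \lceil d\rceil+k+1.\tag{1}$$

The ratio of the two sides of (1) tends to one as $d/k\to\infty$. Since $\ell_\star\ge k$, part (b) also gives $d\le(1+\sqrt2)^2\ell_\star<6\ell_\star$. Hence the upper bound never exceeds $8\ell_\star$. Section 5 shows that neither side of (1) can be improved by more than $\mathcal O(k)$.

The matrix $T_\star$ is the mean of $V_1V_1^*$ under a least favourable distribution on $\mathcal P$. Sampling requires no factorization, since $\Omega=T_\star G+\varepsilon G$ for a standard Gaussian matrix $G$.

Part (a) follows from a bound that holds for every covariance.

**Theorem 3.** *Let $\Omega$ be a Gaussian sketch of size $k+p$, $p\ge2$, with positive definite covariance $K$, and let $B=A-A_k$. If $\gamma>0$ satisfies $d_\gamma(BKB^*)\le p-1$, then for every $n\times k$ matrix $X$ with $V_1^*X=I$,*
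$$\mathbb E\|A-\widehat A\|_F^2\le\|B\|_F^2+\|BX\|_F^2+\gamma\|K^{-1/2}X\|_F^2.\tag{2}$$
*In particular, for every $n\times n$ matrix $Z$ with $\|Z\|_F^2<p-1$,*
$$\mathbb E\,\mathcal E(A,\Omega)\le\|X-V_1\|_2^2+\frac{\|K^{1/2}(I-Z)\|_2^2}{p-1-\|Z\|_F^2}\,\|K^{-1/2}X\|_F^2.\tag{3}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Taking $X=V_1$, and for $Z$ the projector onto the first $r\le p-2$ eigenvectors, gives
$$\mathbb E\,\mathcal E(A,\Omega)\le\frac{\lambda_{r+1}}{p-r-1}\operatorname{Tr}(V_1^*K^{-1}V_1).$$
For $K=I$ and $r=0$, this is the term $k/(p-1)$ of Theorem 1. For a decaying spectrum, the choice $r\approx p/2$ gives a faster rate in $p$.

### 3.1 Hilbert–Schmidt operators

Theorems 2 and 3 and their proofs include the case $n=\infty$. There, $A$ is an HS operator on a separable Hilbert space such as $L^2(D)$, and $\|\cdot\|_F$ is the HS norm. Compactness of $\mathcal P$ and the closure of its convex hull refer to the trace norm.

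A covariance need only be bounded. The product $A\Omega=AK^{1/2}G$ is then well defined and has independent $\mathcal N(0,AKA^*)$ columns (Kressner et al., 2025; Lynch-Davies & Webb, 2026). We set $\|K^{-1/2}X\|_F=\infty$ if a column of $X$ lies outside the range of $K^{1/2}$.

## 4 Covariance kernels for smooth singular functions

Fix an orthonormal basis $\{\psi_j\}_{j\ge1}$ of $L^2(D)$, for example sines or weighted Jacobi polynomials, and write $\|v\|_s^2=\sum_j j^{2s}\langle v,\psi_j\rangle^2$. For $s,\Delta>0$, let $\mathcal P_{s,\Delta}$ be the set of projectors onto the span of orthonormal functions $v_1,\dots,v_k$ with
$$\sum_{i=1}^k\|v_i\|_s^2\le\sum_{j=1}^kj^{2s}+\Delta.\tag{4}$$
The sum on the right is the smallest possible value of the left side. The set $\mathcal P_{s,\Delta}$ is closed by Fatou's lemma and totally bounded because $j^{2s}\to\infty$, so it is a prior. In this section, $k$, $s$ and $\Delta$ are fixed, and we consider Mercer kernels
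$$K(x,y)=\sum_{j\ge1}\lambda_j\psi_j(x)\psi_j(y),\qquad\lambda_1\ge\lambda_2\ge\cdots>0.\tag{5}$$

### 4.1 The optimal error

**Theorem 4.** *Let $c_s=(2s+1)\big(s/(s+1)\big)^{2s}$. As $\ell\to\infty$, the infimum over all sketches of size $\ell$ satisfies*
$$\inf_\Omega\mathcal R(\mathcal P_{s,\Delta},\Omega)=(1+o(1))\,c_s\,\Delta\,\ell^{-2s-1}.$$
*For each $\eta>0$, the Gaussian sketch with kernel (5) and $\lambda_j=1/\big((j^{2s}-k^{2s})_++\eta\big)$ satisfies*
$$\mathcal R(\mathcal P_{s,\Delta},\Omega)\le(1+o(1))\,c_s\,(\Delta+k\eta)\,\ell^{-2s-1}.$$

This kernel depends on neither $\ell$ nor $\Delta$, and it is trace class when $s>1/2$. The proof borrows the weights and the least favourable variances of Pinsker (1980) for estimating a signal in an ellipsoid.

### 4.2 Influence of the decay rate

**Theorem 5.** *Let $\Omega_\ell$ be the Gaussian sketch of size $\ell$ with a fixed kernel (5). The following hold as $\ell\to\infty$.*

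*(a) If $\lambda_j=j^{-\nu}$ with $\nu\ge0$, then $\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)=\Theta(\ell^{-a})$, where*
$$a=\begin{cases}\nu+1,&\nu\le2s,\\ 2s+2s/\nu,&\nu>2s.\end{cases}$$

*(b) If $\lambda_j=j^{-1+o(1)}$, then $\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)\ge\ell^{-2+o(1)}$. If $\limsup_j\lambda_{j+1}/\lambda_j<1$, then $\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)\ge c\,\ell^{-2s}$ for some $c>0$.*

*(c) For any sequence $\{\lambda_j\}$, there is at most one $s$ for which $\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)=\mathcal O(\ell^{-2s-1})$.*

The only optimal power is therefore $\nu=2s$. The reproducing kernel Hilbert space of $K$ should match the smoothness of the singular functions, so the samples should be rougher than those functions.

Boullé & Townsend (2022) single out the barely summable sequence of Rissanen (1983), on the basis of a bound that assumes no smoothness. By part (b), this sequence loses a power of $\ell$ on every class with $s>1/2$. Geometric decay loses a factor of $\ell$ on every class.

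As an illustration, let $A$ be the inverse of $-d^2/dx^2+q$ on $[0,1]$ with Dirichlet conditions and $0\le q\le M$. In the sine basis, the min–max principle gives (4) with $s=1$ and $\Delta=kM/\pi^2$. The Laplacian Green's function, which Boullé & Townsend use as a covariance in their first experiment, has $\nu=2$. It is thus rate-optimal over the class (4), although such operators have further structure that this class ignores.

## 5 Examples

### 5.1 Priors that save almost nothing

If $\mathcal P$ contains all projectors of rank $k$ on $\mathbb R^n$, then concavity gives $T_\star=(k/n)I$ and $d=kn/(k+\varepsilon n)$. Theorem 2 then returns the standard randomized SVD.

For $\varepsilon<1$ and large $n$, the upper bound in (1) is an equality. Indeed, $\lceil d\rceil=\lceil k/\varepsilon\rceil$, and any smaller sketch can be enlarged to one of full rank with $\lceil k/\varepsilon\rceil+k$ columns, which fails by Theorem 1. The condition $\sigma_k>\sigma_{k+1}$ does not affect the supremum there, by continuity.

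The same $T_\star$ and $d$ arise whenever $\mathcal P$ is invariant under signed permutations of the coordinates, because averaging over this group gives $(k/n)I$. Knowing that the singular vectors are sparse, without knowing their supports, therefore saves at most $2\sqrt{kd}+k+2$ samples.

### 5.2 Warm starts

**Proposition 6.** *Let $2k\le n<\infty$ and $0<\theta\le\pi/4$, and fix a projector $\Pi_0$ of rank $k$. Let $\mathcal P=\{\Pi:\|(I-\Pi_0)\Pi\|_2\le\sin\theta\}$ and $m=k\sin^2\theta/\varepsilon$. Then*
$$T_\star=\cos^2\theta\;\Pi_0+\frac{k\sin^2\theta}{n-k}(I-\Pi_0),\qquad d=\frac{k\cos^2\theta}{\cos^2\theta+\varepsilon}+\frac{m(n-k)}{m+n-k}.$$
*If $m\ge k$, then $\ell_\star\le m-2\sqrt{km}\cos\theta+4k+2$.*

A guess that is accurate to an angle $\theta$ thus reduces the leading term $k/\varepsilon$ to $k\sin^2\theta/\varepsilon$.

Now fix $m\ge k$, and let $\theta\to0$ and $n\to\infty$. Then $d\to m+k$. Since $2\sqrt{k(m+k)}\le2\sqrt{km}+k$, we eventually have
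$$\ell_\star\le d-2\sqrt{kd}+4k+3.$$
The square root term in (1) is therefore necessary, including its constant $2$.

## 6 Conclusions

The value of a prior on the dominant subspace is measured by one number, the largest effective dimension of a mixture of admissible projectors. Changing the covariance of a Gaussian sketch captures this value to leading order, so more elaborate distributions can improve only lower-order terms.

Our results concern the mean squared Frobenius error. The lower bounds apply to rank $k$ approximations with columns in the range of $A\Omega$. They do not cover the untruncated matrix $QQ^*A$, adaptive test vectors or power iterations. Finding $T_\star$ is a concave maximization problem whose cost depends on how $\mathcal P$ is described.

## A Upper bounds for Gaussian sketches

We use three standard facts. First, $d_\gamma(FF^*)=d_\gamma(F^*F)$. Second, by Weyl's inequalities, adding a positive semi-definite matrix of rank $r$ increases $d_\gamma$ by at most $r$. Third, the ridge regression identity reads
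$$\gamma\operatorname{Tr}\big(Y^*(FF^*+\gamma I)^{-1}Y\big)=\min_U\ \|Y-FU\|_F^2+\gamma\|U\|_F^2.\tag{6}$$

The comparison of an expected projector with a resolvent is due to Dereziński et al. (2020); see also Dereziński & Rebrova (2022, Thm. 3.8). Their estimates require the stable rank to exceed the sketch size, which fails for our matrices. The following one-sided version has no such condition.

**Lemma 7.** *Let $C$ be positive semi-definite with finite trace. Let $P$ be the orthogonal projector onto the span of $\ell\ge2$ independent samples of $\mathcal N(0,C)$. If $\gamma>0$ and $d_\gamma(C)\le\ell-1$, then*
$$\mathbb E[I-P]\preceq\gamma(C+\gamma I)^{-1}.$$

**Proof.** If $\operatorname{rank}C\le\ell$, then $I-P$ is almost surely the projector onto $\ker C$, and the claim holds.

Otherwise, write $C=\operatorname{diag}(c_1,c_2,\dots)$. The samples are the columns of $C^{1/2}G$, where $G$ has independent standard Gaussian rows $g_j^*$. Changing the sign of one row preserves the distribution, so $\mathbb E[I-P]$ is diagonal. Call its entries $r_j$, and set
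$$\varphi=\frac1{\ell-1}\sum_jc_jr_j\in(0,\infty).$$
It suffices to prove that
$$r_i\le\frac{\varphi}{\varphi+c_i}\quad\text{for all }i.\tag{7}$$
Indeed, multiplying (7) by $c_i$ and summing gives $\ell-1\le d_\varphi(C)$. Since $t\mapsto d_t(C)$ is strictly decreasing, we get $\varphi\le\gamma$, and (7) then implies the lemma.

Inequality (7) is trivial if $c_i=0$, so fix $i$ with $c_i>0$. Let $h_0,h_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^{\ell+1}$, and define
$$q(a,b)=\min\Big\{\sum_{j\ge1,\,j\ne i}c_j(h_j^*x)^2:\ x\in\mathbb R^{\ell+1},\ h_0^*x=a,\ h_i^*x=b\Big\}.$$
Almost surely, this is a positive semi-definite quadratic form on $\mathbb R^2$. Let $N\succ0$ be the $2\times2$ matrix of the form $q(a,b)+c_i(a^2+b^2)$. Rotating the pair $(h_0,h_i)$ preserves its distribution. Hence the distribution of $N$ is invariant under conjugation by rotations.

We first express $r_i$ in terms of $N$. Let
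$$\xi=\min\Big\{\sum_{j\ne i}c_j(g_j^*x)^2:\ x\in\mathbb R^\ell,\ g_i^*x=1\Big\}.$$
Then
$$(I-P)_{ii}=\min_x\|e_i-C^{1/2}Gx\|^2=\min_b\ (1-\sqrt{c_i}\,b)^2+\xi b^2=\frac{\xi}{\xi+c_i}.$$
Conditioning on $h_0$ and restricting $x$ to $h_0^\perp$ shows that $q(0,1)$ has the distribution of $\xi$. Therefore
$$\frac{1-r_i}{c_i}=\mathbb E\frac1{N_{22}}.\tag{8}$$

We next express $\varphi$ in terms of $N$. Minimizing the form over $b$ with $a=1$ gives
$$\frac{\det N}{N_{22}}=c_i+\min\Big\{\sum_{j\ge1}c_j(h_j^*x)^2:\ h_0^*x=1\Big\}.$$
Write $x=h_0/\|h_0\|^2+x'$ with $x'\perp h_0$. Given $h_0$, the last minimum is distributed as $\|h_0\|^{-2}\|(I-P)y\|^2$, where $y\sim\mathcal N(0,C)$ is independent of $P$. Since $\mathbb E\|h_0\|^{-2}=1/(\ell-1)$, we obtain
$$c_i+\varphi=\mathbb E\frac{\det N}{N_{22}}.\tag{9}$$

If $N$ has eigenvalues $\mu_1,\mu_2$, the average of $1/N_{22}$ over rotations is
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\mu_1\cos^2\theta+\mu_2\sin^2\theta}=(\det N)^{-1/2}.$$
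So (8) equals $\mathbb E[(\det N)^{-1/2}]$ and (9) equals $\mathbb E[(\det N)^{1/2}]$. By the Cauchy–Schwarz inequality, their product is at least one. This is (7). ∎

**Proof of Theorem 3.** Let $P=QQ^*$. The matrix $PA_k$ has rank at most $k$ and columns in the range of $A\Omega$. Since $BV_1=0$,
$$\|A-\widehat A\|_F^2\le\|A-PA_k\|_F^2=\|B\|_F^2+\|(I-P)AV_1\|_F^2.$$
The columns of $A\Omega$ have covariance $C=AKA^*$. From $A^*A=A_k^*A_k+B^*B$, we get
$$d_\gamma(C)=d_\gamma(K^{1/2}A^*AK^{1/2})\le k+d_\gamma(BKB^*)\le k+p-1.$$
Apply Lemma 7, and then (6) with $F=AK^{1/2}$, $Y=AV_1$ and $U=K^{-1/2}X$. This gives
$$\mathbb E\|(I-P)AV_1\|_F^2\le\|A(V_1-X)\|_F^2+\gamma\|K^{-1/2}X\|_F^2.$$
The condition $V_1^*X=I$ implies $A(V_1-X)=-BX$, which proves (2).

Next, (6) with $Y=F=BK^{1/2}$ and $U=Z$ gives
$$d_\gamma(BKB^*)\le\|Z\|_F^2+\|B\|_F^2\,\|K^{1/2}(I-Z)\|_2^2/\gamma.$$
Thus (2) holds for every $\gamma>\|B\|_F^2\|K^{1/2}(I-Z)\|_2^2/(p-1-\|Z\|_F^2)$. Finally, $\|BX\|_F=\|B(X-V_1)\|_F\le\|B\|_F\|X-V_1\|_2$, and (3) follows. ∎

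**Proof of Theorem 2(a).** The resolvent identity gives
$$d_\varepsilon(T')-d_\varepsilon(T)=\varepsilon\operatorname{Tr}\big((T'+\varepsilon I)^{-1}(T'-T)(T+\varepsilon I)^{-1}\big).\tag{10}$$
In particular, $d_\varepsilon$ is continuous in the trace norm. The closed convex hull of $\mathcal P$ is compact, so $T_\star$ exists.

Set $H=T_\star(T_\star+\varepsilon I)^{-1}$ and $\tau=\operatorname{Tr}(H-H^2)>0$. Rescaling $K$ does not change $Q$, so we may take $K=(I+T_\star/\varepsilon)^2=(I-H)^{-2}$.

As in the equivalence theorem of optimal design (Kiefer & Wolfowitz, 1960), we use the first-order condition at the maximum. For $\Pi\in\mathcal P$, the derivative of $d_\varepsilon$ at $T_\star$ in the direction $\Pi-T_\star$ is nonpositive. By (10), this means
$$\operatorname{Tr}(K^{-1}\Pi)\le\operatorname{Tr}(K^{-1}T_\star)=\varepsilon\tau,$$
where the equality uses $T_\star(I-H)=\varepsilon H$.

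Now apply (3) with $X=V_1$ and $Z=H$. We have $K^{1/2}(I-H)=I$ and $p-1-\|H\|_F^2\ge d-\operatorname{Tr}H^2=\tau$. Hence $\mathbb E\,\mathcal E(A,\Omega)\le\varepsilon\tau/\tau=\varepsilon$. ∎

## B Lower bounds for arbitrary sketches

We first show that an accurate sketch must approximate the dominant subspace in every weighted norm. Sending the leading singular values to infinity is a device of Witten & Candès (2015), also used by Epperly & Webber (2026).

**Lemma 8.** *Let $V$ have $k$ orthonormal columns with $VV^*\in\mathcal P$. For every sketch $\Omega$ of size $\ell$ and every finite-rank matrix $F$ with $n$ columns,*
$$\mathbb E\min_{S\in\mathbb R^{\ell\times k}}\|F(V-\Omega S)\|_F^2\le\mathcal R(\mathcal P,\Omega)\,\|F\|_F^2.$$

**Proof.** Let $B=F(I-VV^*)$. We may assume $B\ne0$. Otherwise, append to $F$ a small row orthogonal to $V$, which can only increase the left side, and let this row tend to zero.

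Normalize $\|F\|_F=1$. For $t>1$, set
$$A=\begin{bmatrix}tV^*\\B\end{bmatrix},\qquad\text{so that}\qquad AA^*=\begin{bmatrix}t^2I&0\\0&BB^*\end{bmatrix}.$$
The dominant right projector of $A$ is $VV^*$, and $\|A-A_k\|_F=\|B\|_F\le1$.

We have $\widehat A=P'A$, where $P'$ is an orthogonal projector of rank at most $k$ onto a subspace of the range of $A\Omega$. Let $E$ be the projector onto the first $k$ coordinates, and put $\delta=\operatorname{Tr}((I-P')E)$. Then $\operatorname{Tr}(P'(I-E))\le\delta$, so
$$\|A-\widehat A\|_F^2=\operatorname{Tr}\big((I-P')AA^*\big)\ge t^2\delta+\|B\|_F^2-\delta.$$
Thus $\mathcal E(A,\Omega)\ge(t^2-1)\delta$.

Choose $S$ with $P'AV=A\Omega S$, and put $Y=V-\Omega S$. Then $\|AY\|_F^2=\|(I-P')AV\|_F^2=t^2\delta$. Since $F=FVV^*+B$, the Cauchy–Schwarz inequality gives
$$\|FY\|_F^2\le\big(\|V^*Y\|_F+\|BY\|_F\big)^2\le(1+t^{-2})\|AY\|_F^2\le\frac{t^2+1}{t^2-1}\,\mathcal E(A,\Omega).$$
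Take expectations and let $t\to\infty$. ∎

**Proof of Theorem 2(b).** By continuity, it suffices to prove $\ell\ge d_\varepsilon(T)-2\sqrt{k\,d_\varepsilon(T)}$ for every finite convex combination $T$ of elements of $\mathcal P$. Write $T=\mathbb E[VV^*]$, where $V$ is independent of $\Omega$ and takes finitely many values, each with $VV^*\in\mathcal P$. Define
$$H=T(T+\varepsilon I)^{-1},\quad\tau=\operatorname{Tr}(H-H^2),\quad F_0=T^{1/2}(T+\varepsilon I)^{-1},\quad\Xi=(T^{1/2})^\dagger V.$$
The range of $V$ lies in that of $T$, so $F_0V=H\Xi$. The matrix $\mathbb E[\Xi\Xi^*]$ is the orthogonal projector onto the range of $T$, and $\|F_0\|_F^2=\tau/\varepsilon$.

We add to $F_0$ a block of rank at most $k$ that depends on $V$. Let $Z=F_0(I-H)\Xi$, and let $P_Z$ be the orthogonal projector onto its range. For $\beta>0$, set
$$F=\begin{bmatrix}F_0\\\sqrt\beta\,P_Z\end{bmatrix},\qquad\text{so that}\qquad\|F\|_F^2\le\tau/\varepsilon+\beta k.$$

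Let $Y=V-\Omega S$ for an arbitrary $S$. Expanding $\|\beta P_ZY-Z\|_F^2\ge0$ gives
$$\beta\|P_ZY\|_F^2\ge2\operatorname{Tr}(Z^*Y)-\|Z\|_F^2/\beta.$$
Completing the square, we obtain
$$\begin{aligned}\|FY\|_F^2&\ge\|F_0Y+(I-H)\Xi\|_F^2-\|(I-H)\Xi\|_F^2-\|Z\|_F^2/\beta\\&=\|\Xi-F_0\Omega S\|_F^2-\|(I-H)\Xi\|_F^2-\|Z\|_F^2/\beta.\end{aligned}\tag{11}$$

The range of $F_0\Omega$ has dimension at most $\ell$ and is independent of $\Xi$. Writing $r=\operatorname{rank}T$, we therefore have
$$\mathbb E\min_S\|\Xi-F_0\Omega S\|_F^2\ge r-\ell.$$
The other two terms in (11) do not depend on $S$, and they satisfy
$$\mathbb E\|(I-H)\Xi\|_F^2=r-2\operatorname{Tr}H+\operatorname{Tr}H^2=r-d_\varepsilon(T)-\tau,\qquad\mathbb E\|Z\|_F^2\le\|F_0\|_F^2=\tau/\varepsilon.$$

Apply Lemma 8 to each value of $V$ and average. Since $\mathcal R(\mathcal P,\Omega)\le\varepsilon$,
$$\tau+\varepsilon\beta k\ \ge\ d_\varepsilon(T)+\tau-\ell-\frac{\tau}{\varepsilon\beta}.$$
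The choice $\varepsilon\beta=\sqrt{\tau/k}$ gives $\ell\ge d_\varepsilon(T)-2\sqrt{k\tau}$. The result follows because $\tau\le d_\varepsilon(T)$. ∎

## C Smoothness priors

We work in the basis $\{\psi_j\}$. For $VV^*\in\mathcal P_{s,\Delta}$, the numbers $t_j=\|V^*\psi_j\|^2$ lie in $[0,1]$ and sum to $k$. The left side of (4) equals $\sum_jj^{2s}t_j$.

**Proof of Theorem 4.** *Upper bound.* Subtracting $k\cdot k^{2s}$ from both sides of (4) gives
$$\sum_{j>k}(j^{2s}-k^{2s})t_j\le\Delta+\sum_{j\le k}(j^{2s}-k^{2s})(1-t_j)\le\Delta.$$
Hence the stated kernel satisfies $\|K^{-1/2}V_1\|_F^2\le\Delta+k\eta$.

Let $L=\ell(s+1)/s$, and let $Z$ be diagonal with entries $(1-\lambda_j^{-1/2}L^{-s})_+$. Then $\|K^{1/2}(I-Z)\|_2\le L^{-s}$. Since $1/\lambda_j=j^{2s}+\mathcal O(1)$, a Riemann sum gives
$$\|Z\|_F^2\sim L\int_0^1(1-x^s)^2\,dx=\frac{2s}{2s+1}\,\ell.$$
The fraction in (3) is therefore at most $(1+o(1))(2s+1)L^{-2s}/\ell=(1+o(1))c_s\ell^{-2s-1}$. Taking $X=V_1$ proves the second assertion. As $\eta$ is arbitrary, this also proves the upper bound in the first.

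*Lower bound.* Fix $\delta>0$ and let $L=(1+\delta)\ell(s+1)/s$. For $k<j<L$, put $t_j=\varepsilon((L/j)^s-1)$, where $\varepsilon$ is chosen so that $\sum_{k<j<L}j^{2s}t_j=\Delta$. Since $\int_0^1x^s(1-x^s)\,dx=s/((s+1)(2s+1))$, we have
$$\varepsilon\sim\frac{(s+1)(2s+1)\Delta}{s\,L^{2s+1}}=c_s\Delta\,\big((1+\delta)\ell\big)^{-2s-1}.$$
In particular, $\sum t_j\le\varepsilon L^{s+1}\to0$. For large $\ell$, let $V=[\psi_1,\dots,\psi_{k-1},v]$, where
$$v=\Big(1-\sum_{k<j<L}t_j\Big)^{1/2}\psi_k+\sum_{k<j<L}\pm\sqrt{t_j}\,\psi_j$$
and the signs are independent and uniform. Every such $V$ satisfies (4), and $T=\mathbb E[VV^*]$ is diagonal. Therefore
$$d\ge d_\varepsilon(T)\ge\sum_{k<j<L}\big(1-(j/L)^s\big)\sim(1+\delta)\ell.$$
For large $\ell$, this gives $\ell<d-2\sqrt{kd}$. By Theorem 2(b), every sketch of size $\ell$ has $\mathcal R>\varepsilon$. Let $\delta\to0$. ∎

The next lemma gives one obstruction for kernels that decay too slowly and another for kernels that decay too quickly.

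**Lemma 9.** *For the kernel (5), let $\omega=\lambda_{k+2\ell}/(2\ell)$. Then*
$$\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)\ge\frac{\omega}{8\lambda_k}.$$
*Moreover, for every index $J$ with $\lambda_J\le\omega$,*
$$\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)\ge\frac{\min(1,\Delta)}{8J^{2s}}.$$

**Proof.** Let $\mathcal I=\{k+1,\dots,k+2\ell-1\}$ and $i\notin\mathcal I$. Let $F$ have the rows $(\omega/\lambda_j)^{1/2}\psi_j^*$ for $j\in\mathcal I$, together with the row $\psi_i^*$. Then $\|F\|_F^2\le2$.

Suppose that $V=[\psi_1,\dots,\psi_{k-1},v]$ satisfies (4) and that the coordinates $v_j$ of $v$ vanish on $\mathcal I$. Write $\Omega_\ell=K^{1/2}G$, and let $G_{\mathcal I}$ contain the rows of $G$ indexed by $\mathcal I$. As in the proof of Lemma 7,
$$\min_x\|F(v-\Omega_\ell x)\|^2=v_i^2\,\frac{\omega\xi}{\omega\xi+\lambda_i},\qquad\xi=\min\{\|G_{\mathcal I}x\|^2:\ g_i^*x=1\}.$$

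Given $g_i$, the quantity $\|g_i\|^2\xi$ is the squared distance from a standard Gaussian vector in $\mathbb R^{2\ell-1}$ to an independent subspace of dimension $\ell-1$. So $\xi$ is a ratio of two independent $\chi^2_\ell$ variables, and $\mathbb P(\xi\ge1)=1/2$. Lemma 8 yields
$$\mathcal R(\mathcal P_{s,\Delta},\Omega_\ell)\ge\frac{v_i^2}{4}\,\frac{\omega}{\omega+\lambda_i}.$$

For the first bound, take $i=k$ and $v=\psi_k$, and use $\omega\le\lambda_k$. For the second, note that $\lambda_J\le\omega$ forces $J>k+2\ell$. Take $i=J$ and $v=\sqrt{1-t}\,\psi_k+\sqrt t\,\psi_J$ with $t=\min(1,\Delta)J^{-2s}$. ∎

**Proof of Theorem 5.** (a) The first bound of Lemma 9 has order $\ell^{-\nu-1}$. For $\nu>0$, the second bound with $J=\lceil(k+2\ell)(2\ell)^{1/\nu}\rceil$ has order $\ell^{-2s-2s/\nu}$. This proves the lower bounds.

For the upper bounds, let $M$ denote the right side of (4), and let $P_J$ project onto $\psi_1,\dots,\psi_J$. With $Z=P_{\lfloor p/2\rfloor}$, the fraction in (3) is $\mathcal O(\ell^{-\nu-1})$. If $\nu\le2s$, take $X=V_1$, for which $\|K^{-1/2}X\|_F^2\le M$.

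If $\nu>2s$, take $J=\lceil\ell^{1+1/\nu}\rceil$ and $X=P_JV_1(V_1^*P_JV_1)^{-1}$. For large $\ell$, we have $V_1^*P_JV_1\succeq(1-MJ^{-2s})I\succeq I/2$. Then $V_1^*X=I$, and
$$\|X-V_1\|_2^2=\|(V_1^*P_JV_1)^{-1}-I\|_2\le2MJ^{-2s},\qquad\|K^{-1/2}X\|_F^2\le4MJ^{\nu-2s}.$$
Both terms in (3) are $\mathcal O(J^{-2s})$, as required.

(b) The first claim follows from the first bound of Lemma 9. The second follows from the second bound, since geometric decay allows $J=k+2\ell+\mathcal O(\log\ell)$.

(c) Suppose that the optimal rate holds for both $s$ and $s'>s$. The first bound of Lemma 9, applied with $s'$, gives $\lambda_m=\mathcal O(m^{-2s'})$. The second bound, applied with $s$, gives a constant $c>0$ such that
$$\lambda_J>\frac{\lambda_{k+2\ell}}{2\ell}\quad\text{whenever }J\le c\,\ell^{1+1/(2s)}\text{ and }\ell\text{ is large}.$$

Fix $b$ with $1+1/(2s')<b<1+1/(2s)$. Taking $\ell=\lfloor(m-k)/2\rfloor$ shows that $\lambda_{\lceil m^b\rceil}\ge\lambda_m/m$ for all $m\ge m_0$, for some $m_0\ge2$. Along the sequence $m_{i+1}=\lceil m_i^b\rceil$, we obtain
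$$\lambda_{m_i}\ge\frac{\lambda_{m_0}}{m_0\cdots m_{i-1}}\ge\lambda_{m_0}\,m_i^{-1/(b-1)}.$$
Since $1/(b-1)<2s'$, this contradicts $\lambda_m=\mathcal O(m^{-2s'})$. ∎

## D Warm starts

**Proof of Proposition 6.** The prior is invariant under the orthogonal matrices that commute with $\Pi_0$. By averaging over this group and using concavity, we may take $T_\star=a\Pi_0+b(I-\Pi_0)$, where
$$ka+(n-k)b=k,\qquad 0\le(n-k)b\le k\sin^2\theta.$$
On this range $b\le a$, so $d_\varepsilon$ increases with $b$. The largest value of $b$ is attained by averaging a projector whose principal angles with $\Pi_0$ all equal $\theta$. This gives the formulas for $T_\star$ and $d$.

For the bound on $\ell_\star$, let $\mu>0$ and set
$$r=\big\lfloor(\sqrt m-\sqrt k\cos\theta)^2\big\rfloor+1,\qquad p=r+2k+1,\qquad K=I+\mu\Pi_0.$$
Write $\Pi_0=V_0V_0^*$. Take $A$ with $V_1V_1^*\in\mathcal P$, normalized so that $B=A-A_k$ has $\|B\|_F=1$. The matrix $L=V_0(V_1^*V_0)^{-1}-V_1$ satisfies $V_1^*L=0$ and $\|L\|_2\le\tan\theta$. Let $P_L$ be the orthogonal projector onto its range, and put $\eta=\|BP_L\|_F^2$.

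The matrix $BKB^*$ is the sum of $B(I-P_L)B^*$ and a positive semi-definite matrix of rank at most $2k$. Thus $d_\gamma(BKB^*)\le2k+(1-\eta)/\gamma$, and (2) holds for every $\gamma>(1-\eta)/r$.

Choose $X=V_1+(1-h)L$ with $h=\sqrt r/(\sqrt r+\sqrt k\cos\theta)$. Then $(I-\Pi_0)X=h(I-\Pi_0)V_1$ and $\|X\|_F^2\le2k$. Since $K^{-1}\preceq I-\Pi_0+I/\mu$, inequality (2) gives
$$\mathbb E\,\mathcal E(A,\Omega)\le\eta(1-h)^2\tan^2\theta+(1-\eta)\frac{h^2k\sin^2\theta}{r}+\frac{2k}{\mu}=\frac{k\sin^2\theta}{(\sqrt r+\sqrt k\cos\theta)^2}+\frac{2k}{\mu}.$$
By the choice of $r$, the first term on the right is strictly smaller than $k\sin^2\theta/m=\varepsilon$. Hence $\mathcal R(\mathcal P,\Omega)\le\varepsilon$ for large $\mu$. The size of this sketch is $r+3k+1\le m-2\sqrt{km}\cos\theta+4k+2$. ∎
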